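\documentclass[a4paper, conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\mbf}{\mathbf}
\newcommand{\eps}{\varepsilon}

\title{The jammer power needed to stop two-way frequency hopping over Gaussian channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two parties without a shared secret are connected by two separate frequency hopping links, one for each direction. A power-limited jammer attacks both links and overhears them with a delay of one hop. All receivers have independent Gaussian noise. Allowing arbitrary interaction and private randomization, we determine the jammer power at which the capacity drops to zero. It is the sender power plus the total amount by which the jammer's receiver noise exceeds the sender's on the subbands of the return link. It is infinite if the jammer cannot occupy all subbands with such an excess at once. For a jammer which can occupy all subbands, we also determine the power at which the secret key capacity drops to zero, with no authenticated public channel available. It is the smallest of the two communication thresholds and four times the jammer's total receiver noise. Finally, if the jammer does not overhear the forward link, the capacity below the threshold equals the common randomness assisted capacity.
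\end{abstract}

\section{Introduction}

Spread spectrum techniques protect a radio link against a strong jammer if its two ends share a secret key. To agree on a key by radio, they need a link which already withstands the jammer. Strasser et al.\ \cite{SPCC} called this the anti-jamming/key-establishment dependency. They proposed to break it by uncoordinated frequency hopping (FH) combined with public-key cryptography.

Wiese and Papadimitratos \cite{WP} asked what FH can do in the information-theoretic sense. They modeled a one-way FH link as an Arbitrarily Varying Channel (AVC) and showed that without common randomness, its capacity is positive exactly if the sender power $\Gamma$ exceeds the jammer power $\Lambda$. A single frequency has the same threshold \cite{CN,Cs}, so hopping brings no resilience.

Two features of the original problem are outside that model. Parties who want to establish a key can both transmit, and a jammer can listen. We include both and ask when the dependency can be broken against a jammer with unlimited computing power.

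In our model, the two directions use separate sets of $K$ subbands. The noise is Gaussian and independent at the three receivers. The jammer may react to everything it has overheard before the current hop, and it has one power budget for both links. The parties have private randomness, but no common randomness and no other channel.

To describe the results, assume that both parties have power $\Gamma$ and noise variance $\sigma^2$ on every subband, that the jammer has noise variance $\tau^2$, and that it can occupy all subbands. We show that communication at a positive rate is possible if and only if
\begin{equation}\label{eq:i1}
 \Lambda<\Gamma+K(\tau^2-\sigma^2)^+,
\end{equation}
and that a secret key can be established at a positive rate if and only if
\begin{equation}\label{eq:i2}
 \Lambda<\min\bigl\{\Gamma+K(\tau^2-\sigma^2)^+,\;8K\tau^2\bigr\}.
\end{equation}
So if the jammer's receiver is worse than the parties' by any margin, hopping over enough subbands defeats any given jammer power. If it is not worse, no protocol improves on the threshold of \cite{WP}.

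Each term is the cost of an attack. To impersonate an interactive sender, the jammer must match its power. It must also add noise to the return link until the sender hears no better than the jammer does. To destroy secrecy, it sends noise of variance $4\tau^2$ on each of the $2K$ subbands. This turns out to put the jammer in the position of a relay through which all communication passes. Most of the paper is devoted to showing that no cheaper attack exists.

It is known that correlated sources \cite{AC} or noiseless feedback \cite{ACs} can replace common randomness on an AVC. These resources are out of the jammer's reach, whereas our return link is not. The two-way adversarial channel of \cite{ZVJ} is used with non-interactive codes. Authentication against causal adversaries on one-way AVCs is studied in \cite{BPDK}, and key generation from fading under active attacks in \cite{LLP,ZAS}. Closest to our question is the work of Maurer and Wolf \cite{MW03} on key agreement over an unauthenticated channel. There, the correlated observations come from a source which the adversary cannot influence, and the parties may abort when attacked. Here the adversary shapes the observations adaptively, and the protocol has to succeed under attack. To our knowledge, neither \eqref{eq:i1} nor \eqref{eq:i2} was known, even for $K=1$.

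Several tools are borrowed. Authentication by disclosing observations at message-dependent positions comes from \cite{MW03}, and the combination of list decoding with hashing from \cite{La}. Our key extraction is a form of advantage distillation \cite{Ma}. Postselecting Gaussian data and comparing an error exponent with an overlap exponent follows \cite{Na,GGK}. Random rotations against a jammer go back to \cite{HN}. The two attacks build on symmetrization \cite{CN} and simulatability \cite{MW03}, and on intrinsic information \cite{MW99}, respectively.

\textit{Notation:} We write $x^+=\max\{x,0\}$ and denote the binary entropy by $h$. An event holds \emph{with high probability} (whp) if its probability tends to one with the blocklength, uniformly over the jammer's strategies. The same convention applies to implications between events. Rounding of block lengths is ignored.

\textit{Organization of the paper:} The model and the results are stated in Section II and proved in Sections III--VII. Section VIII discusses what remains open.

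\section{System model and main results}

The parties are called $A$ and $B$. For $u\in\{A,B\}$, let $\bar u$ be the other party. \emph{Link $u$} is the link on which $u$ receives. Its subbands are indexed by $\mc K=\{1,\ldots,K\}$. In time slot $i$, party $\bar u$ inputs a vector $\mbf X_i^{\bar u}\in\mbb R^K$ with at most one nonzero component into this link. The jammer inputs a vector $\mbf S_i^u\in\mbb R^K$ with at most $J$ nonzero components, where $1\leq J\leq K$. Party $u$ and the jammer then observe
\[
 \mbf Y_i^u=\mbf X_i^{\bar u}+\mbf S_i^u+\mbf N_i^u
 \quad\text{and}\quad
 \mbf Z_i^u=\mbf X_i^{\bar u}+\mbf M_i^u,
\]
respectively. All noise components are independent centered Gaussians. The variance of $N^u_{i,k}$ is $\sigma_{u,k}^2\in(0,\infty)$, and that of $M^u_{i,k}$ is $\tau_{u,k}^2\in[0,\infty]$. The value $\infty$ means that the jammer does not hear the subband.

In a \emph{protocol} of blocklength $n$, the input $\mbf X_i^u$ is a function of $u$'s private randomness, of its message if it has one, and of $\mbf Y_1^u,\ldots,\mbf Y_{i-1}^u$. The jammer knows the protocol. Its inputs in slot $i$ are functions of its own private randomness and of its observations on both links before slot $i$. For positive numbers $\Gamma_A,\Gamma_B,\Lambda$, every run has to satisfy
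\[
 \sum_{i=1}^n\lVert\mbf X_i^u\rVert^2\leq n\Gamma_u,\quad
 \sum_{i=1}^n\bigl(\lVert\mbf S_i^A\rVert^2+\lVert\mbf S_i^B\rVert^2\bigr)\leq n\Lambda.
\]

In \emph{message transmission}, $A$ holds a uniformly distributed message which $B$ has to estimate. Link $B$ is then the forward link and link $A$ the return link. The capacity $C$ is the supremum of the rates at which the error probability can be made to vanish uniformly over the jammer's strategies. By $C_r(\Gamma_A,\Lambda)$ we denote the common randomness assisted capacity of the forward link alone against a jammer which does not listen, as in \cite{WP}.

In \emph{key establishment}, the parties compute keys $\kappa_A,\kappa_B$ in a common finite set. We require that $\kappa_A=\kappa_B$ whp. The jammer's view consists of its randomness and all its observations. The joint distribution of $\kappa_B$ and this view must approach that of a uniform key independent of the view, in total variation and uniformly over the jammer's strategies. The supremum of the achievable key rates is $C_{\rm key}$.

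Let $\mc K_u=\{k:\tau_{u,k}>\sigma_{u,k}\}$ be the set of subbands on which $u$ hears better than the jammer. Define
\[
 D_u=\begin{cases}
 \sum_{k\in\mc K_u}(\tau_{u,k}^2-\sigma_{u,k}^2)&\text{if }\lvert\mc K_u\rvert\leq J,\\
 \infty&\text{if }\lvert\mc K_u\rvert>J,
 \end{cases}
\]
and
\[
 T=\sum_{k\in\mc K}\bigl(\tau_{A,k}^2+\tau_{B,k}^2\bigr).
\]

\begin{theorem}\label{th:1}
 $C$ is positive if and only if $\Lambda<\Gamma_A+D_A$.
\end{theorem}

\begin{theorem}\label{th:2}
 If $J=K$, then $C_{\rm key}$ is positive if and only if
 \begin{equation}\label{eq:key}
  \Lambda<\min\{\Gamma_A+D_A,\;\Gamma_B+D_B,\;4T\}.
 \end{equation}
 If $J<K$, then \eqref{eq:key} is still sufficient.
\end{theorem}

\begin{theorem}\label{th:3}
 Assume that the jammer does not hear the forward link, i.e.\ $\tau_{B,k}=\infty$ for all $k$. If $\Lambda<\Gamma_A+D_A$, then $C=C_r(\Gamma_A,\Lambda)$.
\end{theorem}

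\begin{cor}
 Let $J=K$ and $\Gamma_A=\Gamma_B=\Gamma$, and let all subbands have the same variances $\sigma^2$ and $\tau^2<\infty$. A positive message rate is achievable if and only if $\Lambda$ is smaller than
 \begin{enumerate}
  \item $\Gamma$, with hopping but without the return link,
  \item $\Gamma+(\tau^2-\sigma^2)^+$, with the return link but with each party confined to one publicly known subband,
  \item $\Gamma+K(\tau^2-\sigma^2)^+$, with hopping and the return link.
 \end{enumerate}
 In the last case, a positive key rate is achievable if and only if \eqref{eq:i2} holds.
\end{cor}

\begin{rem}
\begin{enumerate}
 \item The jammer of \cite{WP} hears nothing, so $D_A=\infty$. By Theorem \ref{th:3}, a return link of arbitrarily small power then restores the full common randomness assisted capacity for every $\Lambda$, although this link is jammed too.
 \item The term $4T$ does not depend on the parties' powers or on their noise. If $J=K$ and $4T\leq\Lambda<\min\{\Gamma_A,\Gamma_B\}$, they can communicate reliably in either direction but have key capacity zero.
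 \item For $J=K$, our converses also hold for parties which may use all subbands simultaneously. Hence no other way of using the band has higher thresholds than hopping.
\end{enumerate}
\end{rem}

\section{Proof of direct part of Theorem 1}\label{sec:auth}

We construct an authenticated channel which can be used several times, since this is needed for Theorem \ref{th:2}. In this section and the next, we may assume that all $\tau_{u,k}$ are finite. Indeed, replacing infinite values by large finite ones preserves the hypotheses and only helps the jammer.

The first lemma says that the jammer can add messages to a transmission, but cannot remove the true one. To add a message, it has to match the sender's energy.

\begin{lem}\label{lem:list}
 Let $0\leq\lambda<\gamma$ and $\bar\lambda>0$. There are $\delta>0$ and $L$ such that for large $\ell$, any message $m$ of $\delta\ell$ bits can be sent in $\ell$ slots with energy $\gamma\ell$ and list decoded as follows. If the jammer has energy at most $\bar\lambda\ell$, then even if it knows $m$ and all past inputs, whp
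 \begin{enumerate}
  \item[a)] the list contains $m$ and has at most $L$ entries,
  \item[b)] the list is $\{m\}$ if the jammer spends at most $\lambda\ell$,
  \item[c)] all false entries lie in a set of at most $L$ messages which depends only on the jammer's inputs and the receiver noise in these $\ell$ slots.
 \end{enumerate}
\end{lem}

\begin{proof}
 We use one subband, with noise variance $\sigma^2$. Let $\rho>0$ be small, $w=\rho\ell$ and $g^2=\gamma/\rho$. A random $w$-subset of the slots meets a given one in more than $2\rho w$ places with probability at most $e^{-2\rho^2w}$. A greedy choice therefore gives exponentially many $w$-sets $\mc T_m$ with pairwise intersections of size at most $2\rho w$. To send $m$, the sender inputs $\pm g$ with independent uniform signs on $\mc T_m$, and $0$ elsewhere.

 Put $\psi(y)=\min\{y^2/g^2,2\}$ and $\xi=(\gamma+\lambda)/(2\gamma)\in[\frac12,1)$. The list consists of all $m'$ for which the outputs satisfy $\sum_{i\in\mc T_{m'}}\psi(y_i)\geq\xi w$. Let $v_i$ be the sum of jamming and noise in slot $i$. For every real $v$,
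 \[
  \psi(v+g)+\psi(v-g)\geq2,
 \]
 because either one of the terms equals $2$ or their sum is $2+2v^2/g^2$. The sign in slot $i$ is independent of $v_i$ and of the past. By Azuma's inequality, $m$ is in the list whp.

 Since $y_i=v_i$ outside $\mc T_m$, a false entry $m'$ satisfies
 \begin{equation}\label{eq:false}
  \sum_{i\in\mc T_{m'}}\psi(v_i)\geq(\xi-4\rho)w\geq w/4.
 \end{equation}
 Whp $\sum_i\psi(v_i)\leq\sum_iv_i^2/g^2\leq\mu_0w$, where $\mu_0=(\sqrt{\bar\lambda}+2\sigma)^2/\gamma$. If $L$ messages satisfied \eqref{eq:false}, then inclusion-exclusion would give $\sum_i\psi(v_i)\geq Lw/4-2L^2\rho w$. This is impossible for $L=\lceil4\mu_0\rceil+4$ and $\rho<1/(2L^2)$, which proves a) and c).

 By \eqref{eq:false}, a false entry also satisfies
 \begin{equation}\label{eq:false2}
  \sum_{i\in\mc T_{m'}}v_i^2\geq\Bigl(\frac{\gamma+\lambda}2-4\rho\gamma\Bigr)\ell.
 \end{equation}
 The noise energy on any $w$-set is at most $Hw+\sum_iN_i^2\mbf 1\{N_i^2>H\}$. Choosing first $H$ large and then $\rho$ small, this is whp below any prescribed multiple of $\ell$. By the triangle inequality, \eqref{eq:false2} then fails if the jammer spends at most $\lambda\ell$. This proves b).
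\end{proof}

The second lemma provides a test by which a party can prove that it has heard its partner better than the jammer could. We drop the index $u$ from the noise.

\begin{lem}\label{lem:test}
 Let $0\leq\lambda<D_u$. There are $P,\eta>0$ and bounded Lipschitz functions $\phi_k$, $k\in\mc K_u$, with the following properties.
 \begin{enumerate}
  \item[a)] If $b\sim\mc N(0,P)$ is independent of $M_k$, then $\mbb E[\phi_k(a-b)\mid b+M_k]\leq0$ for every real $a$.
  \item[b)] If the vectors $\mbf s_1,\ldots,\mbf s_\ell$ have at most $J$ nonzero components each and total energy at most $\lambda\ell$, then
  \[
   \frac1\ell\sum_{i=1}^\ell\sum_{k\in\mc K_u}\mbb E[\phi_k(s_{i,k}+N_k)]\geq\eta.
  \]
 \end{enumerate}
\end{lem}

\begin{proof}
 Given $b+M_k$, the variable $b$ is Gaussian with variance $v_k=P\tau_k^2/(P+\tau_k^2)$. Take $P$ so large that $\Delta_k:=v_k-\sigma_k^2>0$ for all $k\in\mc K_u$ and, in case $\lvert\mc K_u\rvert\leq J$, also $\sum_k\Delta_k>\lambda$. Let $\omega$ have the symmetric triangular distribution on $[-\Omega,\Omega]$. Its characteristic function $\chi$ is the square of a real function, so
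 \[
  \chi(s)\geq\max\{0,\,1-s^2\mbb E[\omega^2]/2\}.
 \]
 Define $\theta_k=\mbb E[e^{-\omega^2\Delta_k/2}]$ and
 \[
  \phi_k(x)=\mbb E\bigl[e^{\omega^2\sigma_k^2/2}\cos(\omega x)\bigr]-\theta_k.
 \]
 For fixed $\omega$, the conditional mean of $\cos(\omega(a-b))$ is at most $e^{-\omega^2v_k/2}$. This gives a).

 Next, $\mbb E[\phi_k(s+N_k)]=\chi(s)-\theta_k$. If $\lvert\mc K_u\rvert>J$, every $\mbf s_i$ vanishes somewhere on $\mc K_u$. The average in b) is then at least $1-\sum_k\theta_k$, which is positive for large $\Omega$. Otherwise the average is at least
 \[
  \sum_k(1-\theta_k)-\frac\lambda2\mbb E[\omega^2]
  =\frac{\Omega^2}{12}\Bigl(\sum_k\Delta_k-\lambda\Bigr)+O(\Omega^4),
 \]
 which is positive for small $\Omega$.
\end{proof}

\textit{Parameters.} Fix a set of \emph{speakers}, either $\{A\}$ or $\{A,B\}$, such that $\Lambda<\Gamma_u+D_u$ for every speaker $u$. Choose $\eps\in(0,\frac13)$ with $4\eps<\min\{\Gamma_A,\Gamma_B\}$ so small that every speaker has
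\[
 \lambda_u:=\frac{\Lambda-\Gamma_u+4\eps}{1-2\eps}<D_u.
\]
If $\lambda_u\geq0$, we apply Lemma \ref{lem:test} to link $u$ with $\lambda=\lambda_u$. If $\lambda_u<0$ or $u$ is not a speaker, no tests are made on link $u$. Let $q$ be the largest prime with $q^2\leq(1-\eps)n$. Then $q^2/n\to1-\eps$.

\textit{Probing phase.} The first $q^2$ slots are identified with $\mbb F_q^2$. Independently in each of them, $\bar u$ privately draws one of the following labels.
\begin{itemize}
 \item ``Test $k$'' has probability $p$ for each $k\in\mc K_u$, provided that tests are made on link $u$. The party sends an amplitude $b_i\sim\mc N(0,P)$ on subband $k$.
 \item ``Key $k$'' has probability $p'$ for each $k$ with $\tau_{u,k}>0$. The party sends $b_i\sim\mc N(0,\tau_{u,k}^2)$ on subband $k$.
 \item With the remaining probability, the party is silent.
\end{itemize}
We take $p>0$ and $p'\geq0$ so small that this is a probability distribution and the mean energy per slot is at most $\eps/2$. A party stops probing before it would exceed the energy $\eps n$. Whp this does not happen, and we disregard it.

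We call a speaker $u$ \emph{verifiable} if $\lambda_u\geq0$ and the jammer spends at most $\lambda_uq^2$ on link $u$ during this phase. By the choice of $\lambda_u$, if $u$ is not verifiable, then all other jamming has total energy at most
\begin{equation}\label{eq:rest}
 (\Gamma_u-4\eps)n.
\end{equation}

\textit{Discussion phase.} The last $\eps n$ slots form $R=\lceil4(\Lambda+\eps)/\eps\rceil$ rounds of three equally long blocks. Each block uses a code from Lemma \ref{lem:list}, with $\bar\lambda\ell=n\Lambda$. In the first block, speaker $u$ uses
\[
 \gamma\ell=(\Gamma_u-2\eps)n/R,\qquad\lambda\ell=(\Gamma_u-3\eps)n/R.
\]
The other two blocks use $\gamma=1$ and $\lambda=0$. The power constraints are thus met. From now on, let $\delta\in(0,1)$ and $L$ be such that all these codes carry $\delta n$ bits with list size at most $L$. Neither number depends on $p'$. Longer lists are discarded.

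We describe round $j$ for speaker $A$. If $B$ is a speaker, the same steps run simultaneously with the roles exchanged.
\begin{enumerate}
 \item $A$ sends its current message $m$, a string of $\delta n$ bits. $B$ obtains a list of candidates.
 \item $B$ sends a uniformly random challenge $c=(c_0,c_1,\zeta)\in\mbb F_q^2\times\mbb F_{q^3}$. A bit string $m'$ is regarded as a polynomial over $\mbb F_{q^3}$ of degree less than $n$. Let $c_2,\ldots,c_8\in\mbb F_q$ be the coordinates of $(\zeta,m'(\zeta),j)$. The \emph{curve} $\mc C(j,c,m')$ is the set of the $q$ slots $(x,\sum_{l=0}^8c_lx^l)$, $x\in\mbb F_q$.
 \item For every challenge $c'$ in its list, $A$ forms a \emph{report} of its outputs on $\mc C(j,c',m)$. They are clipped to $[-n,n]$ and rounded to multiples of $1/n$. All reports are sent together, which takes $O(\sqrt n\log n)$ bits.
\end{enumerate}
In a slot $i$ labeled ``test $k$'', $B$ gives a reported vector $\mbf a$ the score $\phi_k(a_k-b_i)$. In all other slots the score is zero. If tests are made, a candidate $m'$ \emph{passes} if one of the at most $L^2$ reports received, read as values on $\mc C(j,c,m')$, has average score at least $p\eta/2$. $B$ accepts a candidate if it is the only candidate or the only one which passes. Otherwise $B$ accepts nothing in this round.

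\begin{lem}\label{lem:auth}
 Assume that, as long as no false message has been accepted, the speakers form their messages without consulting the amplitudes or outputs of test slots. (They may use earlier lists and decisions.) Then whp no false message is accepted, and there are four rounds in which the messages of all speakers are accepted. This remains true if reports are set to zero in key slots.
\end{lem}

\begin{proof}
 The last claim is clear, as key slots have score zero. We may assume that the conclusions of Lemma \ref{lem:list} hold in all blocks. In particular, a sole candidate is the true message.

 We first show that whp no false candidate passes. It suffices to consider the run up to the first false acceptance, and speaker $A$. Condition on the labels, on the jammer's observations in the probing phase, and on all randomness which does not belong to the tested slot-subband pairs of link $A$. This fixes the jammer's inputs in the probing phase. The pairs $(b_i,N^A_{i,k})$ of the test slots remain independent, and $b_i$ has its posterior distribution given $Z^A_{i,k}$. The discussion phase is now a deterministic procedure. It consults such a pair only when its slot lies on a curve which $A$ reports or $B$ tests, and there are at most $2LR$ such curves. At any time, the pairs not yet consulted therefore keep their independent distributions.

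 Let $m'\neq m$ be a candidate in round $j$. Since $\zeta$ is drawn after the candidates are fixed, $m'(\zeta)=m(\zeta)$ has probability at most $n/q^3\to0$. Otherwise $\mc C(j,c,m')$ differs from all curves of earlier rounds and from all curves $\mc C(j,c',m)$. Distinct curves share at most $8$ slots. So before $B$ begins the tests of this round, at most $16LR$ slots of $\mc C(j,c,m')$ have been consulted. At this time the received reports are fixed. Their scores in the other slots are independent and bounded, and have nonpositive mean by Lemma \ref{lem:test}a). By Hoeffding's inequality, whp $m'$ does not pass.

 Next we show that whp the true message of a verifiable speaker passes in every round. Consider the scores of $A$'s actual outputs in all $q^2$ slots. The jammer chooses $\mbf S^A_i$ before the label of slot $i$ is drawn. Hence the conditional mean of the $i$-th score given the past is $p\sum_k\mbb E[\phi_k(s_{i,k}+N_k)]$, evaluated at $\mbf s_i=\mbf S_i^A$. By Lemma \ref{lem:test}b) and Azuma's inequality, the average of these scores is whp at least $p\eta-o(1)$. The pair $(c_0,c_1)$ is independent of the scores, of $m$ and of $\zeta$. It makes the points of $\mc C(j,c,m)$ pairwise independent, each uniform on its set $\{x\}\times\mbb F_q$. By Chebyshev's inequality, the average over the curve is whp within $o(1)$ of the overall average. Whp no clipping occurs, and rounding changes each score by $O(1/n)$. So $m$ passes and is accepted.

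 Finally, let $E\leq n\Lambda$ be the jamming energy in the discussion phase. Call a round quiet if it contains at most $(E+\eps n)/R$ of this energy. At least $R\eps n/(E+\eps n)\geq4$ rounds are quiet. If a speaker $u$ is not verifiable, then by \eqref{eq:rest} a quiet round contains energy at most $(\Gamma_u-3\eps)n/R$. By Lemma \ref{lem:list}b), the message of $u$ is then the sole candidate. Thus all messages are accepted in every quiet round.
\end{proof}

Now let $\Lambda<\Gamma_A+D_A$. Take $A$ as the only speaker and $p'=0$, and let $A$ send the same message in every round. By Lemma \ref{lem:auth}, $B$ whp accepts this message and no other. Hence $C\geq\delta>0$.

\section{Proof of direct part of Theorem 2}

Assume \eqref{eq:key}. We run the protocol of Section \ref{sec:auth} with both parties as speakers and $p'>0$, and extract a key from the key slots. Only the energy of the jamming in these slots is under control. The following lemma converts an energy bound into a Gaussian tail bound.

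\begin{lem}\label{lem:rot}
 Let $V>0$, $x>1$ and $\pi_0=e^{-(x-1)^2/(2V)}$. There are orthogonal $r\times r$ matrices $O_1,\ldots,O_{r^2}$ with the following property. Uniformly over $\mbf d$ with $\lVert\mbf d\rVert^2\leq rV$, for all but a fraction $o(1)$ of the indices $\nu$ as $r\to\infty$, at most $3\pi_0r$ coordinates of $O_\nu\mbf d$ have modulus at least $x$.
\end{lem}

\begin{proof}
 For a Haar distributed $O$, the vector $O\mbf d$ is distributed as $\lVert\mbf d\rVert\mbf G/\lVert\mbf G\rVert$ with $\mbf G$ standard Gaussian. By the law of large numbers, with probability $1-o(1)$ uniformly in $\mbf d$, at most $2\pi_0r$ of its coordinates have modulus at least $x-1$. The ball of radius $\sqrt{rV}$ contains a $\sqrt{\pi_0r}$-net with $e^{O(r)}$ points. Draw $r^2$ independent matrices. By Hoeffding's inequality and the union bound, some realization is such that at every net point, the above property holds for all but a fraction $o(1)$ of the matrices. Passing from $\mbf d$ to the nearest net point changes at most $\pi_0r$ coordinates of $O_\nu\mbf d$ by $1$ or more.
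\end{proof}

\textit{Parameters.} The extraction is run in parallel for all subbands $(u,k)$ with $\tau_{u,k}>0$. We describe it for a subband $k$ of link $A$ and write $\sigma,\tau,S_i,N_i,Y_i,Z_i$ for the quantities belonging to it. Since $\Lambda<4T$, we may take $\eps$ so small that on every such subband
\begin{equation}\label{eq:V}
 V_-:=\frac{\sigma^2+4\tau^2+\tau^2\Lambda/T}{1-3\eps}<V_+:=\sigma^2+8\tau^2.
\end{equation}
Let $r=(1-2\eps)p'n$. For large $t$, put
\[
 \alpha=(2\tau^2+\sigma^2)t,\qquad\beta=2\tau^2t.
\]
These numbers satisfy
\begin{equation}\label{eq:ab}
 \alpha+3\beta=V_+t,\qquad
 \frac{\beta^2}{\tau^2}+\frac{(\alpha-\beta)^2}{2\sigma^2}=\frac{V_+t^2}2.
\end{equation}
Further define
\[
 \pi_-=3e^{-(V_+t-1)^2/(2V_-)},\qquad\pi_+=e^{-V_+t^2/2-\mu t}.
\]
Here $\mu>0$ is a constant which does not depend on $t$ and is specified in the secrecy analysis. By \eqref{eq:V}, we have $V_+^2/V_->V_+$. After $p'$ has been chosen, we can therefore fix $t$ so large that $\pi_-<1/2$ and $h(\pi_-)\leq\pi_+/10$. We use Lemma \ref{lem:rot} with $V=V_-$ and $x=V_+t$.

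\textit{Extraction.} Four messages are exchanged.
\begin{enumerate}
 \item $B$ sends the set $\mc I$ of slots labeled ``key $k$''. Once $A$ has accepted this message, it reports zeros in these slots.
 \item $A$ draws $\Theta$ uniformly from $[n^{2/5},2n^{2/5}]$. It deletes from $\mc I$ the slots which it has reported earlier and those with $\lvert Y_i\rvert>\Theta$, and keeps the first $r$ remaining slots. Let $\mbf a,\mbf b\in\mbb R^r$ be $A$'s outputs and $B$'s amplitudes in the kept slots. $A$ draws $\nu$ uniformly, which defines $\mbf a'=O_\nu\mbf a$ and $\mbf b'=O_\nu\mbf b$. It sends the kept set, $\nu$, and the indicators of $\lvert a'_l\rvert\geq\alpha$ for $1\leq l\leq r$.
 \item $B$ sends the indicators of $\lvert b'_l\rvert\geq\beta$. Let $W_l=1$ if both indicators of coordinate $l$ are one and $b_l'>0$, and let $W_l=0$ otherwise. $A$ defines $W'_l$ in the same way from the sign of $a'_l$. $B$ also sends two independent random binary Toeplitz matrices $G_1,G_2$ with $r$ columns, and the hash value $G_1W$. The matrix $G_1$ has $\lceil\pi_+r/8\rceil$ rows. The number of rows of $G_2$ is the minimum of $\lfloor\pi_+r/8\rfloor$ over all subbands in use.
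 \item $A$ sends a flag which says whether exactly one string within Hamming distance $\pi_-r$ of $W'$ has the hash value $G_1W$. If so, $A$ takes this string for $W$.
\end{enumerate}
The key is $G_2W$ for the first subband with a positive flag. Its rate is positive.

Whp all these messages together have $O(np'\log(1/p'))$ bits, with a constant independent of $t$. We choose $p'$ so small that they fit into $\delta n$ bits. In every round, each party sends all messages which it is able to form so far. The hypothesis of Lemma \ref{lem:auth} is satisfied. After the $j$-th of the four successful rounds, each party has the other's first $j$ messages. So whp the exchange is completed correctly.

For the analysis we modify the run in two ways, each of which matters with vanishing probability. First, false acceptances are suppressed. Second, the criterion $\lvert Y_i\rvert>\Theta$ is replaced by $\lvert S_i\rvert>\Theta$. To justify this, note that whp $\lvert Y_i-S_i\rvert\leq\log n$ for all $i$. The two criteria then differ only if $\Theta$ is within $\log n$ of one of the $O(n^{1/5})$ values $\lvert S_i\rvert$ exceeding $n^{2/5}/2$. This has probability $O(n^{-1/5}\log n)$. Only $O(\sqrt n)$ slots are deleted, so whp $r$ slots remain.

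\textit{Agreement.} Random Toeplitz matrices form a universal hash family. Hence a string other than $W$ within distance $\pi_-r$ of $W'$ has the hash value $G_1W$ with total probability at most $2^{rh(\pi_-)-\pi_+r/8}\to0$. So whp a positive flag means that $A$ has found $W$. It remains to find a subband on which $W$ and $W'$ are within distance $\pi_-r$.

The numbers $n\Lambda\tau_{u,k}^2/T$ add up to $n\Lambda$. So in every run, some subband in use receives jamming energy at most $n\Lambda\tau^2/T$. On each subband, consider
\[
 Q_i=\mbf 1\{i\in\mc I,\ \lvert S_i\rvert\leq2n^{2/5}\}\,(S_i+N_i-2b_i)^2.
\]
Given the past, $Q_i$ has mean at most $p'(S_i^2+\sigma^2+4\tau^2)$ and second moment $O(1+n^{4/5}S_i^2)$. The second moments add up to $O(n^{9/5})$. By Chebyshev's inequality for martingales, whp $\sum_iQ_i$ is within $o(n)$ of the sum of the conditional means, simultaneously on all subbands. On the lightly jammed subband, this gives
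\[
 \lVert\mbf a-3\mbf b\rVert^2\leq\sum_iQ_i\leq(1-3\eps)p'nV_-+o(n)\leq rV_-.
\]
If $W_l\neq W_l'$, then $a_l'$ and $b'_l$ have opposite signs and reach their thresholds. So $\lvert a_l'-3b_l'\rvert\geq V_+t$ by \eqref{eq:ab}. The index $\nu$ is independent of $\mbf a-3\mbf b$. By Lemma \ref{lem:rot}, whp there are at most $\pi_-r$ such coordinates, as required.

\textit{Secrecy.} Fix any subband in use. Let $\mc G$ consist of
\begin{itemize}
 \item the labels and the jammer's observations in the probing phase,
 \item all randomness other than this subband's $G_1,G_2$ and its amplitudes and noise in the slots of $\mc I$,
 \item the pairs $(b_i,N_i)$ of those $i\in\mc I$ which $A$ reported before it learned $\mc I$.
\end{itemize}
Until $A$ learns $\mc I$, the run consults the pairs $(b_i,N_i)$, $i\in\mc I$, only through these reports. Thus $\mc G$ determines all $S_i$ of the probing phase, the kept set and $\nu$, and the pairs in the kept slots have not been consulted. Given $\mc G$, we therefore have
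\[
 b_i=Z_i/2+\tilde b_i,\qquad Y_i=Z_i/2+S_i+\tilde b_i+N_i
\]
in the kept slots, with independent $\tilde b_i\sim\mc N(0,\tau^2/2)$ and $N_i\sim\mc N(0,\sigma^2)$.

The same rotation is applied to $\mbf a$ and $\mbf b$. Hence the pairs $(a'_l,b'_l)$ are again conditionally independent and Gaussian. After centering, their density at $(a,b)$ is proportional to
\[
 \exp\Bigl(-\frac{b^2}{\tau^2}-\frac{(a-b)^2}{2\sigma^2}\Bigr).
\]
We may restrict ourselves to the event $\sum_{i\in\mc I}Z_i^2\leq3\tau^2n$, which is determined by $\mc G$ and holds whp. As $\sum_iS_i^2\leq n\Lambda$, the squared norms of the conditional means of the pairs then add up to at most $\mu_1r$, with $\mu_1$ independent of $n$ and $t$. So at least $r/2$ pairs have a mean of squared norm at most $2\mu_1$. For these pairs, integrate the density over unit squares adjacent to $\pm(\alpha,\beta)$ and use \eqref{eq:ab}. For a suitable constant $\mu$ and all $t\geq1$, this shows that each of the events
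\[
 \{a'_l\geq\alpha,\ b'_l\geq\beta\}\quad\text{and}\quad\{a'_l\leq-\alpha,\ b'_l\leq-\beta\}
\]
has conditional probability at least $\pi_+$.

The two events give the same indicators but different values of $W_l$. By independence, $W$ can be guessed from $\mc G$ and the indicators with probability at most $(1-\pi_+)^{r/2}\leq2^{-\pi_+r/2}$. Let $\Xi$ consist of $\mc G$, the indicators, $G_1$, $G_1W$ and the flag. The probability of guessing $W$ from $\Xi$ is at most
\[
 p_{\rm g}=2^{-\pi_+r/2+\pi_+r/8+2},
\]
and $G_2$ is independent of $(W,\Xi)$. The leftover hash lemma \cite[Lemma 2.4]{DORS} says that if $G_2$ has $r'$ rows, then $G_2W$ is within $\frac12(2^{r'}p_{\rm g})^{1/2}$ in total variation of being uniform and independent of $(\Xi,G_2)$. This bound vanishes because $r'\leq\pi_+r/8$.

The kept data of this subband enter the discussion phase only through the four messages. So the jammer's entire view and the flags of all subbands are functions of $(\Xi,G_2)$. Summing the bound over the subbands shows that the selected key is secret. This proves $C_{\rm key}>0$.

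\section{Proof of converse for Theorems 1 and 2}\label{sec:conv}

\textit{Impersonation.} Let $\Lambda\geq\Gamma_A+D_A$. Then $D_A$ is finite, so $\lvert\mc K_A\rvert\leq J$ and all $\tau_{A,k}$ are finite. Fix any protocol. On link $A$, the jammer sends independent Gaussian vectors $\mbf S_i$ with independent components of variances $(\tau_{A,k}^2-\sigma_{A,k}^2)^+$. It also runs a copy $A'$ of $A$'s algorithm, with fresh private randomness and an independent message $m'$. As channel output, the copy is given $\mbf Z_i^A$ plus Gaussian noise of variances $(\sigma_{A,k}^2-\tau_{A,k}^2)^+$. The copy's inputs are sent on link $B$. They depend only on past observations and have energy at most $n\Gamma_A$.

The total noise seen by $A'$ is independent of that seen by $A$, and both have the variances $\max\{\sigma_{A,k}^2,\tau_{A,k}^2\}$. After enlarging the probability space, we can write the former as $\mbf S_i'+\mbf N_i'$, where $(\mbf S',\mbf N')$ is an independent copy of $(\mbf S,\mbf N^A)$. Then $A$, $A'$ and $B$ observe
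\[
 \mbf X_i^B+\mbf S_i+\mbf N_i^A,\quad
 \mbf X_i^B+\mbf S_i'+\mbf N_i',\quad
 \mbf X_i^A+\mbf X_i^{A'}+\mbf N_i^B.
\]
Exchange the messages, private randomness and noise of $A$ and $A'$. This preserves the probability measure. By induction over the slots, it exchanges the inputs of $A$ and $A'$ and leaves everything at $B$ unchanged.

Let $\mc E=\{\sum_i\lVert\mbf S_i\rVert^2\leq nD_A\}$ and define $\mc E'$ likewise from $\mbf S'$. These events are independent. Each has probability at least $1/2-o(1)$ by the central limit theorem. The actual jammer switches $\mbf S_i$ off before exceeding the energy $nD_A$. It is thus admissible, and on $\mc E$ it acts as described.

The event $\mc E\cap\mc E'\cap\{m\neq m'\}$ is invariant under the exchange. If there are at least two messages, its probability is at least $1/8-o(1)$. On this event, $B$'s estimate differs from at least one of $m,m'$. By symmetry, the error probability is at least $1/16-o(1)$. Hence $C=0$, which completes the proof of Theorem \ref{th:1}.

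For a key establishment protocol, agreement requires $\mbb P[\mc E,\kappa_A\neq\kappa_B]\to0$. By the exchange, also $\mbb P[\mc E',\kappa_{A'}\neq\kappa_B]\to0$. Considering $\mc E\cap\mc E'$, the actual jammer's copy computes $\kappa_B$ with probability at least $1/4-o(1)$. This contradicts secrecy at any positive rate. So $C_{\rm key}=0$, and the same holds if $\Lambda\geq\Gamma_B+D_B$.

\textit{Relaying.} Let $J=K$ and $\Lambda\geq4T$. The jammer sends independent Gaussian noise of variance $4\tau_{u,k}^2$ on every subband $(u,k)$, and computes $\tilde{\mbf Z}_i^u=\mbf Z_i^u+\frac12\mbf S_i^u$. Then
\begin{align}
 \tilde{\mbf Z}_i^u&=\mbf X_i^{\bar u}+\bigl(\tfrac12\mbf S_i^u+\mbf M_i^u\bigr),\label{eq:r1}\\
 \mbf Y_i^u&=\tilde{\mbf Z}_i^u+\bigl(\tfrac12\mbf S_i^u-\mbf M_i^u+\mbf N_i^u\bigr).\label{eq:r2}
\end{align}
The vectors $\frac12\mbf S_i^u$ and $\mbf M_i^u$ are independent Gaussians with the same distribution, so their sum and their difference are independent. Thus the two noise terms in parentheses are independent.

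Let $U_u$ consist of the private randomness of $u$, the noise \eqref{eq:r1} on its outgoing link and the noise \eqref{eq:r2} on its incoming link. Then $U_A$ and $U_B$ are independent. Each $\tilde{\mbf Z}_i^u$ is a function of $U_{\bar u}$ and of the earlier vectors $\tilde{\mbf Z}$. Conditioning on a function of one of two independent variables preserves their independence. By induction, $U_A$ and $U_B$ are independent given the whole sequence $\tilde{\mbf Z}$. The same then holds for $\kappa_A$ and $\kappa_B$.

Let $\mc E$ now be the event that the jamming energy is at most $4Tn$. Again $\mbb P[\mc E]\geq1/2-o(1)$, and the actual jammer stops before exceeding this energy. Put
\[
 e(\kappa)=\mbb P[\mc E,\kappa_A=\kappa_B=\kappa\mid\tilde{\mbf Z}].
\]
Agreement implies $\mbb E[\sum_\kappa e(\kappa)]\geq1/2-o(1)$. Conditional independence gives $e(\kappa)\leq\mbb P[\kappa_A=\kappa\vert\tilde{\mbf Z}]\,\mbb P[\kappa_B=\kappa\vert\tilde{\mbf Z}]$. So $\sum_\kappa\sqrt{e(\kappa)}\leq1$ by the Cauchy--Schwarz inequality, and therefore
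\[
 \max_\kappa e(\kappa)\geq\Bigl(\sum_\kappa e(\kappa)\Bigr)^2.
\]
By Jensen's inequality, a jammer which guesses the maximizer is right with probability at least $1/4-o(1)$. Hence $C_{\rm key}=0$, and Theorem \ref{th:2} is proved.

\section{Proof of Theorem 3}

We use two facts from \cite[Theorem 4]{Cs}, in the form applied in \cite{WP}. First,
\[
 C_r(\Gamma,\Lambda)=\min_{\mbf S}\sup_{\mbf X}I(\mbf X;\mbf X+\mbf S+\mbf N^B),
\]
where $\mbf X,\mbf S$ are independent admissible inputs with $\mbb E\lVert\mbf X\rVert^2\leq\Gamma$ and $\mbb E\lVert\mbf S\rVert^2\leq\Lambda$, and the order of optimization may be reversed. So $C_r$ is concave in $\Gamma$, convex in $\Lambda$ and monotone in both, hence continuous for positive arguments. Second, $C_r$ is the supremum of the corresponding capacities over finite input alphabets.

For the upper bound, let the jammer send i.i.d.\ copies of a minimizing $\mbf S$ for some $\Lambda'<\Lambda$ on the forward link. Whp this is admissible. The forward link becomes a memoryless channel, whose capacity is not increased by feedback. Thus $C\leq C_r(\Gamma_A,\Lambda')$, and we let $\Lambda'\to\Lambda$.

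For the lower bound, $A$ chooses a code at random and identifies it afterwards. It cannot set energy aside for the identification, so the codeword itself has to take the role of the first block in Section \ref{sec:auth}.

\textit{The code.} We may assume that the $\tau_{A,k}$ are finite. Choose $\eps$, $q$ and $B$'s probing signal as in Section \ref{sec:auth}, with $p'=0$. Take a common randomness assisted code of length $(1-2\eps)n$ over a finite alphabet for the powers $\Gamma_A-\eps$ and $\Lambda/(1-2\eps)$. By continuity, its rate can be made arbitrarily close to $C_r(\Gamma_A,\Lambda)$.

As in \cite{Ah}, we may replace it by a uniform choice among $n^2$ deterministic codes. Indeed, the admissible jamming sequences have a $1/n$-net with $e^{O(n\log n)}$ points. Hoeffding's inequality controls the mean error of $n^2$ independently drawn codes at all these points. A shift of length $1/n$ changes the noise distribution by $O(1/n)$ in total variation.

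$A$ privately picks one of these codes and encodes its message. It pads the codeword to length $q^2$ with symbols of equal amplitude such that the total energy is exactly $(\Gamma_A-\eps)n$. All symbols have norm at most some constant $g$. They are multiplied by pairwise independent uniform signs, generated from $O(\log n)$ random bits, and sent during the probing phase. These bits and the index of the code form the \emph{seed}.

Two blocks of length $\eps n/2$ follow, coded by Lemma \ref{lem:list} with unit power. In the first, $B$ sends a uniformly random line $\{(x,c_0+c_1x):x\in\mbb F_q\}$. In the second, $A$ sends the seed and, for each line in its list, its rounded outputs and inputs on that line.

The jammer hears only $B$'s signals, which do not depend on $B$'s outputs. So its inputs are independent of the message, the seed and the receiver noise. Given the right seed, $B$ can therefore undo the signs and decode correctly whp. It remains to find the right entry in $B$'s list.

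\textit{Identifying the seed.} By Lemma \ref{lem:list}c), the false entries lie in a set of at most $L$ messages determined by the jamming and noise in the last block. This set is independent of $A$'s signs and of the earlier noise on link $B$. Given the jammer's observations, it is also independent of the test amplitudes.

$B$ applies two tests on its line. The first is the test of Section \ref{sec:auth}, applied to the reported outputs. By Lemma \ref{lem:test}a), whp no false entry passes it. As in Lemma \ref{lem:auth}, the true entry whp passes it if $A$ is verifiable.

In the second test, a reported input $\mbf x$ in slot $i$ must satisfy $\lVert\mbf x\rVert\leq g$ and gets the score
\[
 [\langle\mbf x,\mbf Y_i^B\rangle]_H-\lVert\mbf x\rVert^2/2,
\]
where $[\cdot]_H$ denotes clipping to $[-H,H]$. An entry passes if one of its reports has average score at least $(\Gamma_A-3\eps)n/(2q^2)$.

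Condition on all randomness except the signs and the noise on link $B$ in the probing phase. The scores of a false report are then pairwise independent and bounded, and so are those of the true inputs. By Chebyshev's inequality, their averages are whp within $o(1)$ of their means. As before, the line average of a bounded quantity fixed in the probing phase is whp within $o(1)$ of its overall average.

For the true inputs, $\langle\mbf X_i^A,\mbf Y_i^B\rangle$ has mean $\lVert\mbf X_i^A\rVert^2$ and second moment $O(1+\lVert\mbf S_i^B\rVert^2)$. Since $\lvert[v]_H-v\rvert\leq v^2/H$, their average score is whp at least
\[
 (\Gamma_A-\eps)n/(2q^2)-O(1/H)-o(1).
\]
Rounding the inputs towards zero with precision $1/n$ whp changes each score by $O(n^{-1/2})$. So the true entry passes if $H$ is large.

For a false report, $\langle\mbf x,\mbf Y_i^B\rangle$ is symmetrically distributed around $\langle\mbf x,\mbf S_i^B\rangle$. Clipping is odd and $1$-Lipschitz, so the mean score is at most
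\[
 \min\{\lvert\langle\mbf x,\mbf S_i^B\rangle\rvert,H\}-\frac{\lVert\mbf x\rVert^2}2
 \leq\min\Bigl\{\frac{\lVert\mbf S_i^B\rVert^2}2,H\Bigr\}.
\]
If $A$ is not verifiable, then by \eqref{eq:rest} the overall average of the right-hand side is at most $(\Gamma_A-4\eps)n/(2q^2)$. Then whp no false entry passes the second test.

$B$ takes the seed from an entry which passes the first test if there is one, and otherwise from an entry which passes the second. Whether or not $A$ is verifiable, this is whp the true entry. Letting $\eps\to0$ proves Theorem \ref{th:3}.

\section{Proof of the corollary}

Case 3) and the statement about keys are Theorems \ref{th:1} and \ref{th:2} with $D_A=D_B=K(\tau^2-\sigma^2)^+$ and $T=2K\tau^2$. Case 2) is Theorem \ref{th:1} for $K=1$. The unused subbands can be ignored by the parties, and if the jammer leaves them alone, they only supply private randomness. In case 1), Lemma \ref{lem:list}b) gives a positive rate for $\Lambda<\Gamma$. For $\Lambda\geq\Gamma$, the impersonation attack of Section \ref{sec:conv} needs no jamming on link $A$ and reduces to the converse of \cite{WP}.

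\section{Discussion}

Our results are consistent with \cite{WP} and show where its conclusion ends. A one-way sender can be imitated at the cost of its own power, however it hops. An interactive sender can only be imitated by a jammer which hears as well as the sender does. A few weak probes at unpredictable times and frequencies force the jammer to pay for this on every subband where it hears worse, and in almost every slot.

The thresholds are exact, but the rates we obtain in Theorems \ref{th:1} and \ref{th:2} are small, and the decoders are not efficient. We have not determined the value of $C_{\rm key}$, nor that of $C$ when the jammer hears the forward link. For $J<K$, the relaying attack is in general unavailable, and the exact threshold for key establishment remains open.

The direct parts rely on the jammer's delay of one hop. A jammer which reacts within a hop can partially cancel a symbol, so Lemma \ref{lem:list} does not apply to it. The converses use that the two links can be jammed separately. If both directions share one medium, then $B$ also hears the noise aimed at $A$, and the thresholds may be different.

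\begin{thebibliography}{99}

\bibitem{SPCC} M.~Strasser, C.~P\"opper, S.~\v{C}apkun, and M.~\v{C}agalj, ``Jamming-resistant key establishment using uncoordinated frequency hopping,'' in \emph{Proc. IEEE Symp. Security and Privacy}, 2008.

\bibitem{WP} M.~Wiese and P.~Papadimitratos, ``Frequency hopping does not increase anti-jamming resilience of wireless channels,'' arXiv:1512.06645, 2015.

\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``Capacity of the Gaussian arbitrarily varying channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, 1991.

\bibitem{Cs} I.~Csisz\'ar, ``Arbitrarily varying channels with general alphabets and states,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.

\bibitem{AC} R.~Ahlswede and N.~Cai, ``Correlated sources help transmission over an arbitrarily varying channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.

\bibitem{ACs} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography---Part II: CR capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

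\bibitem{ZVJ} Y.~Zhang, S.~Vatedka, and S.~Jaggi, ``Quadratically constrained two-way adversarial channels,'' arXiv:2001.02575, 2020.

\bibitem{BPDK} M.~Bakshi, V.~M. Prabhakaran, B.~K. Dey, and O.~Kosut, ``Authentication over arbitrarily varying channels with causal adversaries,'' arXiv:2608.28939, 2026.

\bibitem{LLP} L.~Lai, Y.~Liang, and H.~V. Poor, ``A unified framework for key agreement over wireless fading channels,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~7, 2012.

\bibitem{ZAS} M.~Zafer, D.~Agrawal, and M.~Srivatsa, ``Limitations of generating a secret key using wireless fading under active adversary,'' \emph{IEEE/ACM Trans. Netw.}, vol.~20, 2012.

\bibitem{MW03} U.~Maurer and S.~Wolf, ``Secret-key agreement over unauthenticated public channels, Parts I--III,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

\bibitem{La} M.~Langberg, ``Private codes or succinct random codes that are (almost) perfect,'' in \emph{Proc. IEEE FOCS}, 2004.

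\bibitem{Ma} U.~Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.

\bibitem{Na} M.~Navascu\'es, J.~Bae, J.~I. Cirac, M.~Lewenstein, A.~Sanpera, and A.~Ac\'in, ``Key distillation from Gaussian states by Gaussian operations,'' arXiv:quant-ph/0405047, 2004.

\bibitem{GGK} A.~Gohari, O.~G\"unl\"u, and G.~Kramer, ``Coding for positive rate in the source model key agreement problem,'' arXiv:1709.05174, 2017.

\bibitem{HN} B.~Hughes and P.~Narayan, ``Gaussian arbitrarily varying channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, 1987.

\bibitem{MW99} U.~Maurer and S.~Wolf, ``Unconditionally secure key agreement and the intrinsic conditional information,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.

\bibitem{DORS} Y.~Dodis, R.~Ostrovsky, L.~Reyzin, and A.~Smith, ``Fuzzy extractors: How to generate strong keys from biometrics and other noisy data,'' \emph{SIAM J. Comput.}, vol.~38, 2008.

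\bibitem{Ah} R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~44, 1978.

\end{thebibliography}

\end{document}
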